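# Reweighted SAM Lets Supervised Learning Acquire Label-irrelevant Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised learning on imbalanced data tends to discard features that are irrelevant to the labels of frequent examples, even when rare classes need them. Liu, HaoChen, Gaidon and Ma used this to explain the robustness of self-supervised learning. Separately, they proposed reweighted sharpness-aware minimization (rwSAM) to flatten the loss on rare examples. In this work, we ask whether that regularizer can give *supervised* learning the missing features. For two-layer linear networks, it can. First, we derive the limiting dynamics of rwSAM and an exact criterion for when it destabilizes a representation that encodes only the prediction. Ordinary SAM lies exactly at the threshold. Second, on the toy distribution of Liu et al., rwSAM learns the transferable feature from as few as one rare example, while SAM, minimum-norm interpolation and explicit reweighted Hessian-trace minimization all miss it. Third, in a planar model with large weights, this feature grows without bound and dominates the representation, while the minimum becomes arbitrarily sharp.

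## 1 Introduction

Liu et al. (2021) explain the robustness of self-supervised learning (SSL) to class imbalance through *label-irrelevant-but-transferable* features. In their toy model, the frequent examples vary along a direction $e_2$ that does not affect their labels but identifies the rare class. SSL learns $e_2$, and minimum-norm supervised learning does not. They then introduce rwSAM, a version of SAM (Foret et al., 2021) that upweights rare examples in the ascent step only, and apply it to SSL.

It is natural to put these two parts together. Can rwSAM make a supervised network learn $e_2$? Existing theory suggests that it cannot. SAM reduces sharpness (Bartlett et al., 2022; Wen et al., 2022) and feature rank (Andriushchenko et al., 2023). In a two-layer linear network, a feature that the head does not use can only add curvature. Minimizing the Hessian trace therefore removes it, however the examples are weighted.

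We find that rwSAM does the opposite. Its ascent and descent steps use different losses, and this mismatch amplifies an unused feature exponentially fast while the training loss stays near zero. The amplified feature is the one that rare and frequent examples share.

Our contributions are threefold. (1) We characterize when rwSAM destabilizes a label-only representation. In a planar model, this happens exactly when the rare class is upweighted. (2) We prove that rwSAM learns the transferable feature in the toy distribution of Liu et al., and that SAM does not. (3) We determine the long-run behavior of the planar model in the large-weight limit. All results concern full-batch training with the square loss, a small step size and a small radius.

## 2 Exploring the Effect of Reweighting on Supervised Features

### 2.1 Problem Formulation

**Datasets and models.** The examples $(x_i,y_i)_{i=1}^n$ are divided into frequent and rare ones. Let $S$ be the span of the inputs. We assume that some nonzero $\beta\in S$ satisfies $\beta\cdot x_i=y_i$ for all $i$, and scale the labels so that $|\beta|=1$.

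The network is $x\mapsto a^\top Wx$, with width $m\ge2$, parameters $\theta=(a,W)$ and representation $Wx$. The rows of $W$ lie in $S$, since other components are never updated. Square matrices acting on inputs are restricted to $S$. Give weight $w_i=w$ to rare examples and $w_i=1$ to frequent ones, and set
$$
\Sigma_w=\frac1n\sum_i w_ix_ix_i^\top,\qquad L_w(\theta)=\frac12(W^\top a-\beta)^\top\Sigma_w(W^\top a-\beta).
$$
We write $\Sigma=\Sigma_1$ and $L=L_1$.

**Label-only minima.** The minimizers form a manifold $\Gamma=\{W^\top a=\beta\}$. On $\Gamma$, let $A=|a|^2$, let the columns of $F$ be an orthonormal basis of $a^\perp$, and let $Z=F^\top W$. The rows of $Z$ are the features that the head does not use. Define
$$
K=AI+W^\top W=AI+\beta\beta^\top/A+Z^\top Z .
$$
A minimum is *label-only* if $Z=0$. Its representation encodes nothing but the prediction $\beta\cdot x$.

The quantities $A$ and $Z$ vary independently on $\Gamma$. Hence every minimizer on $\Gamma$ of the norm $|a|^2+\|W\|_F^2$ is label-only. So is every minimizer of the reweighted sharpness $\operatorname{tr}\nabla^2L_w=\operatorname{tr}(\Sigma_wK)$, for any $w>0$.

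**Reweighted SAM.** The update is
$$
\theta_{j+1}=\theta_j-\eta\nabla L\Big(\theta_j+\rho\frac{\nabla L_{w(j)}(\theta_j)}{|\nabla L_{w(j)}(\theta_j)|}\Big).\tag{1}
$$
We start from $\theta_0=\Theta(0)+\rho\nu$, where $\Theta(0)\in\Gamma$ and $\nu$ is standard Gaussian. The weights are switched on by a warm-up, $w(j)=1+(w-1)\min\{1,\rho j\}$. Taking $w=1$ gives SAM.

**Limiting dynamics.** The matrix $\Sigma_wK\Sigma K$ has positive eigenvalues. We call a point of $\Gamma$ *regular for $w$* if the largest one is simple. Let $f$ be its eigenvector, normalized by $f^\top Kf=1$, and set
$$
g=\Sigma Kf,\qquad \gamma=K^{-1}\big((\beta\cdot f)g+(f\cdot g)\beta\big).
$$
The *limit flow* on $\Gamma$ is
$$
\dot a=-(f\cdot g)a+W\gamma,\qquad \dot W=-Wfg^\top+a\gamma^\top.\tag{2}
$$

**Proposition 2.1.** *Let $\Theta(t)$, $0\le t\le T$, solve (2) through points regular for $w$. Suppose $\Theta(0)$ is regular for every weight between $1$ and $w$. Given $\varepsilon>0$, for each sufficiently small $\eta$, almost surely*
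$$
\max_{j\le T/(\eta\rho^2)}|\theta_j-\Theta(\eta\rho^2j)|\le\varepsilon\quad\text{for all sufficiently small }\rho .
$$

The proof is in Appendix A. Transporting the basis by $\dot F=-a(F^\top\dot a)^\top/A$ turns (2) into the closed system
$$
\dot A=2\beta\cdot\gamma-2A\,f\cdot g,\qquad \dot Z=-Z\big(fg^\top+\gamma\beta^\top/A\big).\tag{3}
$$
Zero rows of $Z$ stay zero. When there is one nonzero row, we call it $z^\top$. The flow is bilinear in $(f,g)$, so multiplying $f$ or $g$ by a positive function only changes time.

### 2.2 Results: Upweighting Rare Examples Destabilizes Label-only Minima

**A planar dataset.** Let $\beta,e_2$ be orthonormal and $N\ge1$. The frequent inputs are multiples of $e_2$ and have label $0$. The rare input is $x=N\beta+e_2$ and has label $N$. Thus
$$
\Sigma_w=\lambda e_2e_2^\top+wr\,xx^\top,
$$
where $\lambda>0$ and $r$ is the fraction of rare examples. The direction $e_2$ is the shared feature. The direction $\beta$ represents the noise through which the rare example is memorized.

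**Theorem 2.2.** *For any dataset, let $(A,Z=0)$ be a regular stationary point of (3), and put*
$$
\chi=|\beta\cdot f|\,|g|/A-f\cdot g .
$$
*The linearized equation for $Z$ has a positive eigenvalue if and only if $\chi>0$, and that eigenvalue is $\chi$. Moreover:*

- *If $w=1$, then $\chi=0$.*
- *On the planar dataset, such a stationary point exists for every $w>0$, and at each one $\operatorname{sign}\chi=\operatorname{sign}(w-1)$.*

On the planar dataset, any amount of upweighting therefore causes an unused feature to grow. The proof is in Appendix B.

## 3 Analysis

Theorem 2.2 is local. We now ask which feature is learned and how large it becomes.

**rwSAM responds to what rare and frequent examples share.** For large $w$, the ascent step follows the gradient of the prediction on a rare input $x$. It changes the prediction on a frequent input $x_i$ in proportion to
$$
x_i^\top Kx=A\,(x_i\cdot x)+Wx_i\cdot Wx .
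$$
The descent step then acts on these changes. At fixed $A$, a shared input direction contributes to the first term, and it can be cancelled only if the representation encodes it. This is only intuition, and the proofs work directly with (3).

### 3.1 Rigorous Analysis of the Toy Distribution

**Data distribution.** We use the inputs of Liu et al. (2021, Theorem 3.1). Let $\sigma=d^{-1/5}$ and $\tau=d^{1/5}$. Classes 1 and 2 consist of points $\pm e_1-q\tau e_2+\sigma\xi$, and class 3 of points $e_2+\sigma\xi$. Here $q$ is uniform on $\{0,1\}$ and $\xi\sim\mathcal N(0,I_d)$.

We take $n_1=n_2=\lceil d^{9/10}\rceil$ and $1\le n_3\le d^{1/5}$, so the data can be interpolated. In place of their three-class margin problem, we regress on rare-versus-rest labels. The label is $0$ on classes 1 and 2 and $N>0$ on class 3, with $N$ fixed by $|\beta|=1$.

**Initialization and evaluation.** Fix any $C_0\ge1$, let $\delta=d^{-C_0}$, and start from
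$$
a=(1,0,\dots,0)^\top,\qquad W=(1,\delta,0,\dots,0)^\top\beta^\top .
$$
This slightly misaligns the layers of a minimum-norm solution. The matrix $W$ still has rank one, so no new feature is planted. We measure feature quality by
$$
\operatorname{snr}(W)=\frac{|We_2|}{\sigma\|W\|_F}.
$$
This is the length of the rare class mean in representation space, divided by the root-mean-square noise there.

**Theorem 3.1.** *For sufficiently large $d$, the following hold with probability at least $1-e^{-d^{1/10}}$.*

- *Every label-only minimum has $\operatorname{snr}(W)=O(d^{-1/10})$.*
- *For SAM, $\operatorname{snr}(W)=O(d^{-1/10})$ throughout the interval on which the limit flow is defined.*
- *For rwSAM with $w\ge d^{41/40}/\sqrt{n_3}$, the limit flow reaches a point where $\operatorname{snr}(W)\ge d^{1/30}/3$. At that point there is a linear probe $p$ with*
$$
|p|\le3d^{1/6},\qquad |W^\top p-e_2|=O(d^{-1/50}).
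$$
*The rule $p^\top Wx>1/2$ detects the rare class with test error $e^{-\Omega(d^{2/5})}$ on each class. For sufficiently small $\eta$ and then $\rho$, an iterate of (1) almost surely has the same properties.*

Liu et al. use weights proportional to an estimated density raised to the power $-\alpha$. Idealizing the density as the class frequency gives $w=(n_1/n_3)^\alpha$. Their CIFAR-10 exponent $\alpha=1.2$ meets our condition whenever $n_3\le d^{1/13}$, and $\alpha=3/2$ meets it for all $n_3\le d^{1/5}$. The proof is in Appendix C.

### 3.2 The Transferable Feature in the Long Run

Theorem 3.1 stops once the feature has risen above the noise. On the planar dataset, we can follow it for all time. As $w\to\infty$, the vector $f$ converges to $x/\sqrt{x^\top Kx}$. We call (3) with this choice of $f$ the *large-weight flow*.

**Theorem 3.2.** *Take the planar dataset with $m=2$ and $\lambda\ge500\,rN^2$. The large-weight flow has a unique stationary point $(A_0,z=0)$ with $z=0$. From almost every nearby initial point, the solution exists for all time and satisfies*
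$$
|We_2|\to\infty,\qquad \frac{W^\top W}{\|W\|_F^2}\to\bar e\bar e^\top,\qquad \bar e=\frac{Ne_2-\beta}{\sqrt{N^2+1}} .
$$
*The Hessian of the rare example's loss stays bounded. The Hessian norm of every nonzero frequent example's loss tends to infinity.*

*From each such initial point, the iteration (1) almost surely makes $|We_2|$ exceed any prescribed value, provided $w$ is large enough and $\eta$ and then $\rho$ are small enough.*

The shared feature thus eventually carries a fraction $N^2/(N^2+1)$ of the squared norm of $W$, although the predictor does not use it. The proof is in Appendix D.

## 4 Related Work

### 4.1 Dynamics of SAM

Bartlett et al. (2022) show that SAM converges to a two-cycle on quadratics. Wen et al. (2022) show that it then tracks a gradient flow of the top Hessian eigenvalue along the minimizers. Proposition 2.1 adapts their two-timescale picture to unequal ascent and descent losses, and it uses the former result to start the oscillation. Our warm-up is a gradual form of the deferred reweighting of Cao et al. (2019). Rangwani et al. (2022) and Zhou et al. (2023) study SAM under imbalance through the flatness of rare-class losses.

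### 4.2 Feature Learning

Andriushchenko et al. (2023) find that SAM lowers feature rank. The closest positive result is that of Springer et al. (2024), who show that SAM balances the learning of redundant features, each of which predicts the label. Moon et al. (2026) study how depth changes the coordinates that SAM favors in the predictor. Xue et al. (2023) analyze the loss of within-class features in supervised contrastive learning. In our setting the predictor stays fixed, and the new feature lies entirely outside it. To our knowledge, this is the first proof that a SAM-type method creates a transferable feature of this kind.

## 5 Conclusion

Reweighting only the ascent step of SAM can give a supervised network the feature for which Liu et al. turned to self-supervision. The flatness penalty that motivates the reweighting would remove that same feature. Our analysis covers two-layer linear networks and gives no explicit bounds on $\eta$ and $\rho$. For the Gaussian distribution, we prove that the feature is acquired but not that it persists. Mini-batches, nonlinear networks and several distinct rare classes remain open.

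## References

- M. Andriushchenko, D. Bahri, H. Mobahi, N. Flammarion. Sharpness-aware minimization leads to low-rank features. arXiv:2305.16292, 2023.
- P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization: bouncing across ravines and drifting towards wide minima. arXiv:2210.01513, 2022.
- K. Cao, C. Wei, A. Gaidon, N. Aréchiga, T. Ma. Learning imbalanced datasets with label-distribution-aware margin loss. NeurIPS, 2019.
- P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR, 2021.
- H. Liu, J. HaoChen, A. Gaidon, T. Ma. Self-supervised learning is more robust to dataset imbalance. arXiv:2110.05025, 2021.
- C. Moon, D. Si, C. Yun. Minor first, major last: a depth-induced implicit bias of sharpness-aware minimization. arXiv:2603.08290, 2026.
- H. Rangwani et al. Escaping saddle points for effective generalization on class-imbalanced data. arXiv:2212.13827, 2022.
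- J. Springer, V. Nagarajan, A. Raghunathan. Sharpness-aware minimization enhances feature quality via balanced learning. arXiv:2405.20439, 2024.
- K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729, 2022.
- Y. Xue, S. Joshi, E. Gan, P.-Y. Chen, B. Mirzasoleiman. Which features are learnt by contrastive learning? ICML, 2023.
- Y. Zhou et al. ImbSAM: a closer look at sharpness-aware minimization in class-imbalanced recognition. arXiv:2308.07815, 2023.

## A Proof of Proposition 2.1

At a point of $\Gamma$, let $H=K^{1/2}\Sigma K^{1/2}$ and $G=K^{1/2}\Sigma_wK^{1/2}$. Then $u=K^{1/2}f$ is a unit top eigenvector of $GH$. Write $\lambda_1>\lambda_2\ge\cdots>0$ for the eigenvalues of $GH$. We first study the odd map
$$
\mathcal T(\xi)=(I-\eta H)\xi-HG\xi/|G\xi| ,
$$
which describes the motion normal to $\Gamma$.

**Lemma A.1.** *On any compact set of regular pairs (point, weight), for sufficiently small $\eta>0$, the map $\mathcal T$ has a two-cycle $\pm\xi_\eta$ with $\xi_\eta=Hu/2+O(\eta)$. The cycle depends smoothly on the pair, and $D\mathcal T(\xi_\eta)$ has spectral radius less than one.*

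*Proof.* At $\eta=0$, the vector $\xi_0=Hu/2$ satisfies $G\xi_0=\lambda_1u/2$, so $\mathcal T(\xi_0)=-\xi_0$. For any $\xi\neq0$, with $\hat u=G\xi/|G\xi|$,
$$
D\mathcal T=I-\eta H-\mathcal N,\qquad \mathcal N=H(I-\hat u\hat u^\top)G/|G\xi| .
$$
At $\xi_0$, the matrix $\mathcal N$ is similar to $(2/\lambda_1)(I-uu^\top)GH$. Its eigenvalues are $0$ and $2\lambda_i/\lambda_1\in(0,2)$ for $i\ge2$. Hence $I+D\mathcal T$ is invertible at $\eta=0$, and the implicit function theorem gives $\xi_\eta$.

For small $\eta$, only the eigenvalue of $D\mathcal T$ near $1$ needs checking. The matrix $\mathcal N$ always has right null vector $\xi$ and left null vector $H^{-1}\hat u$. First-order perturbation of this simple eigenvalue gives
$$
1-\eta\frac{\hat u^\top\xi_\eta}{\hat u^\top H^{-1}\xi_\eta}+O(\eta^2)=1-\eta\,u^\top Hu+O(\eta^2)<1.\qquad\square
$$

We also use Theorem 2 of Bartlett et al. (2022). Consider SAM of radius $1$ on a positive definite quadratic with a simple top eigenpair $(\Lambda,v)$, and let $0<\eta<1/(2\Lambda)$. From a Gaussian initialization, it converges almost surely to the two-cycle $\pm\eta\Lambda v/(2-\eta\Lambda)$.

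*Proof of Proposition 2.1.* Work in a compact regular neighborhood of the pairs $(\Theta(t),w)$ and the warm-up pairs $(\Theta(0),w')$. Fix $\eta$ small. Constants multiplying powers of $\rho$ may depend on $\eta$.

The Jacobian $J$ of $\theta\mapsto W^\top a$ satisfies $J^\top\phi=(W\phi,a\phi^\top)$ and $JJ^\top=K$. Write
$$
\theta=X+\eta\rho\,J^\top K^{-1/2}\xi,
$$
where $X$ is the nearest point of $\Gamma$ and all matrices are evaluated at $X$. Suppose $\xi$ is bounded and bounded away from zero. The perturbed point in (1) is then $X+\rho J^\top\phi+O(\rho^2)$, where $K^{1/2}\phi=\eta\xi+G\xi/|G\xi|$. With $\psi=\Sigma K\phi$, the gradient of $L$ there is
$$
J^\top\big(\rho\psi+O(\rho^2)\big)+\rho^2\big((\phi\cdot\psi)a,\;W\phi\psi^\top\big)+O(\rho^3).
$$
The first term is exactly normal to $\Gamma$ at $X$. Let $P=I-J^\top K^{-1}J$ be the tangent projection. Taking nearest points gives
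$$
X^+=X-\eta\rho^2P\big((\phi\cdot\psi)a,\;W\phi\psi^\top\big)+O(\rho^3),\qquad \xi^+=\mathcal T(\xi)+O(\rho).\tag{4}
$$
For $\phi=\pm f$, the coefficient of $\eta\rho^2$ is the vector field in (2).

As $\rho\to0$, any fixed number of initial values of $\eta\xi$ converge to those of SAM on the quadratic with Hessian $H$ and Gaussian initialization. By the cited theorem, $\xi$ almost surely enters any given neighborhood of the cycle after a number of steps independent of $\rho$.

By Lemma A.1, the norm with matrix $\sum_{k\ge0}(D\mathcal T^\top)^kD\mathcal T^k$, evaluated on the cycle, depends smoothly on the pair. In this norm, $\mathcal T$ contracts the distance to the cycle by a uniform factor $c<1$ on a uniform neighborhood. The point $X$ and the weight change by $O(\rho)$ per step. So the distance obeys $D_{j+1}\le cD_j+O(\rho)$.

During the warm-up, $X$ moves by $O(\rho)$. Afterwards $D_j=O(\rho)$, and hence $\phi=\pm f+O(\eta)+O(\rho)$. Thus (4) is an Euler scheme for (2) with error $C\eta+O(\rho)$ per unit time, where $C$ is independent of $\eta$. Gronwall's inequality bounds the tracking error by $C'\eta+O(\rho)$, which also keeps $X$ in the chosen neighborhood. $\square$

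## B Proof of Theorem 2.2

On $Z=0$, equation (3) reads
$$
\dot A=\frac{2A}{1+A^2}\big[(\beta\cdot f)(\beta\cdot g)-A^2f\cdot g\big].\tag{5}
$$
At a stationary point the bracket vanishes. This gives $\gamma=(\beta\cdot f)g/A$ and
$$
2A\,f\cdot g=f^\top Kg=f^\top K\Sigma Kf>0 .
$$
In particular $\beta\cdot f\ne0$, and we choose the sign of $f$ so that $\beta\cdot f>0$.

Since $K$ is quadratic in $Z$, each row has the linearized equation
$$
\dot z=-(z\cdot f)g-(\beta\cdot f)(z\cdot g)\beta/A^2 .
$$
Write this map as a product of two factors through $\mathbb R^2$ and exchange the factors. Its nonzero eigenvalues are then those of
$$
-\begin{pmatrix}f\cdot g&\beta\cdot f\\ (\beta\cdot f)|g|^2/A^2&f\cdot g\end{pmatrix}.
$$
This matrix has eigenvalues $\chi$ and $-f\cdot g-(\beta\cdot f)|g|/A<0$, which proves the criterion. When $\chi>0$, substitution shows that an unstable eigenvector is
$$
z_+=|g|\beta/A-g,\qquad z_+\cdot f=\chi.\tag{6}
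$$
Eliminating $A$ with (5) gives
$$
\operatorname{sign}\chi=\operatorname{sign}\big[|g|^2(\beta\cdot f)-(f\cdot g)(\beta\cdot g)\big].\tag{7}
$$
For $w=1$, the vector $f$ is the top eigenvector of $\Sigma K$. So $g$ is a positive multiple of $f$, and $\chi=0$.

On the planar dataset, use coordinates in the basis $(\beta,e_2)$. At $Z=0$, the matrices $\Sigma K$ and $\Sigma_wK$ have positive entries. By Perron–Frobenius, the point is regular and $f,g$ have positive entries. The bracket in (5) is negative at $A=1$. It is positive for small $A$, because the directions of $f$ and $g$ then converge to that of $x$. So a stationary point exists.

Both vectors are positive combinations of $e_2$ and $x$. Write $f\propto e_2+s_fx$ and $g\propto e_2+s_gx$. With $\kappa=x^\top Kx$, the map $\Sigma_wK$ sends the ratio $s$ to $w\Psi(s)$, where
$$
\Psi(s)=\frac{r(A+\kappa s)}{\lambda A(1+s)} .
$$
Therefore $s_g=\Psi(s_f)$ and $s_f=w\Psi(s_g)$, so $s_f\Psi(s_f)=w\,s_g\Psi(s_g)$. The function $s\Psi(s)$ is strictly increasing, so $s_f-s_g$ has the sign of $w-1$. Finally, the bracket in (7) equals $g_2(f_1g_2-f_2g_1)$, which has the sign of $s_f-s_g$. $\square$

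## C Proof of Theorem 3.1

Let $(\lambda,v)$ be the top eigenpair of $\Sigma$, with $|v|=1$ and $v\cdot e_2\ge0$. Set
$$
\Sigma'=\Sigma-\lambda vv^\top,\qquad s^2=\beta^\top\Sigma\beta,\qquad \epsilon=d^{-1/40}.
$$
Let $R$ be the matrix whose rows are the rare inputs divided by $\sqrt{n_3}$, and let $\mathbf 1=n_3^{-1/2}(1,\dots,1)^\top$. Then $R\beta=N\mathbf 1$. Error terms for vectors refer to the Euclidean norm. We first collect the properties of the sample that we need.

**Lemma C.1.** *For large $d$, with probability at least $1-e^{-d^{1/10}}$:*

1. $\lambda\asymp d^{2/5}$, $\|\Sigma'\|=O(1)$ *and* $|v-e_2|=O(d^{-3/10})$.
2. $N\asymp d^{3/10}/\sqrt{n_3}$, $\|R\|=O(N)$ *and* $R^\top\mathbf 1=N(\beta+O(\epsilon))$.
3. $s\asymp d^{-3/20}$ *and* $|\beta\cdot v|=O(d^{-7/20})$.
4. $Rv=\mathbf 1+O(d^{-1/20})$ *and* $\|R\Sigma'^{1/2}\|=O(d^{3/20})$.

*Proof.* Write the data matrix as $\mathsf X=[\mathsf x_1,\mathsf x_2,\sigma\Xi]$, where $\Xi$ is an $n\times(d-2)$ standard Gaussian matrix. Let $\Pi$ project onto $\operatorname{span}(e_1,e_2)$ and let $\Pi^\perp=I-\Pi$.

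The singular values of $\Xi$ lie within $2\sqrt n$ of $\sqrt{d-2}$, except with probability $2e^{-n/2}$. Together with Gaussian tails and Hoeffding's inequality, this gives the following with the stated probability:

- all singular values of $\Xi$ are $\sqrt d\,(1+O(d^{-1/20}))$;
- the first two coordinates of every noise vector $\sigma\xi$ are at most $d^{-1/10}$ in absolute value;
- in each frequent class, the fraction with $q=1$ is within $d^{-1/10}$ of $1/2$.

Consequently $|\mathsf x_1|\asymp\sqrt n$, $|\mathsf x_2|\asymp\tau\sqrt n$ and $|\mathsf x_1\cdot\mathsf x_2|=O(d^{-1/10}\tau n)$.

(1) We have $\|\mathsf X-\mathsf x_2e_2^\top\|=O(\sqrt n)$, so Weyl's inequality gives the first two claims. It also follows that $\psi=\mathsf Xv/\sqrt{n\lambda}$ is within $O(1/\tau)$ of a multiple of $\mathsf x_2$. From $v=\mathsf X^\top\psi/\sqrt{n\lambda}$, we obtain $|e_1\cdot v|=O(d^{-3/10})$ and $|\Pi^\perp v|=O(d^{-7/20})$.

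(2) Since $\mathsf X\mathsf X^\top\succeq\sigma^2\Xi\Xi^\top\succ0$, the interpolator exists, and
$$
1=y^\top(\mathsf X\mathsf X^\top)^{-1}y\le(1+O(d^{-1/20}))\,N^2n_3/(\sigma^2d).
$$
On the other hand,
$$
N=\beta\cdot R^\top\mathbf 1\le|R^\top\mathbf 1|\le\|R\|\le(1+O(d^{-1/20}))\,\sigma\sqrt{d/n_3}.
$$
These quantities therefore agree up to a factor $1+O(d^{-1/20})$. Now use $|R^\top\mathbf 1-N\beta|^2=|R^\top\mathbf 1|^2-N^2$.

(3) We have $s^2=N^2n_3/n$ and $\lambda(\beta\cdot v)^2\le s^2$.

(4) We have $R\Pi v=\mathbf 1+O(d^{-1/10})$ and $|R\Pi^\perp v|=O(Nd^{-7/20})$. Also
$$
\|\Sigma'^{1/2}R^\top\|\le\|\Sigma'\|^{1/2}\|R\Pi\|+\|\Sigma^{1/2}\Pi^\perp\|\,\|R\|=O(1+d^{-3/20}N).\qquad\square
$$

We condition on this event from now on. The flow starts at $A=1$ and $z=\delta\beta$. The next lemma shows that the ascent direction follows the memorized noise, while the descent direction follows the transferable feature.

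**Lemma C.2.** *Suppose $|A-1|\le1/2$ and $|z|\le2d^{-1/6}$. The point is regular for every $w\ge1$. If $w\ge d^{41/40}/\sqrt{n_3}$, then, up to a common sign and positive rescalings,*
$$
f=\beta+O(\epsilon),\qquad g=v+O(\epsilon).
$$

*Proof.* Write $\Sigma_w=\Sigma+cR^\top R$ with $c=(w-1)n_3/n$. Expand $K=AI+\beta\beta^\top/A+zz^\top$. Lemma C.1 and $N|z|^2=O(d^{-1/30})$ give
$$
RKv=A\mathbf 1+O(\epsilon),\qquad \|RK\Sigma'^{1/2}\|=O(d^{3/20}).\tag{8}
$$
Let $B=\Sigma_w^{1/2}K\Sigma^{1/2}$. Its squared singular values are the eigenvalues of $\Sigma_wK\Sigma K$. By (8) and $v^\top Kv\ge A$,
$$
|Bv|^2=\Omega\big(\lambda(\lambda+c)\big),\qquad \|B(I-vv^\top)\|^2=O(\lambda+c\,d^{3/10})=O(d^{-1/10})\,|Bv|^2 .
$$
Thus the top singular value is simple. Its right singular vector is proportional to $v+\phi$, with $\phi\perp v$ and $|\phi|=O(d^{-1/20})$.

The vector $g$ is the top eigenvector of $\Sigma K\Sigma_wK$. We may therefore take
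$$
g=\lambda^{-1/2}\Sigma^{1/2}(v+\phi)=v+\lambda^{-1/2}\Sigma'^{1/2}\phi=v+O(\epsilon).
$$
By (8), $RKg=A\mathbf 1+O(\epsilon)$. Finally, $f$ is a positive multiple of
$$
\Sigma_wKg=\Sigma Kg+cR^\top RKg=O(\lambda)+cNA(\beta+O(\epsilon)).
$$
The assumption on $w$ gives $cN=\Omega(\lambda/\epsilon)$. $\square$

*Proof of Theorem 3.1 (label-only part).* Here $|We_2|/\|W\|_F=|\beta\cdot e_2|=O(d^{-3/10})$ by Lemma C.1. Dividing by $\sigma$ gives the claim. $\square$

*Proof of Theorem 3.1 (rwSAM part).* Change time so that $f$ and $g$ are scaled as in Lemma C.2. In the region of that lemma, $f\cdot g=O(\epsilon)$ and $\gamma=v/A+O(\epsilon)$. So (3) becomes
$$
\dot A=O(\epsilon),\qquad \dot z=-Mz+O(\epsilon+|A-1|)\,|z| .
$$
Here $M=\hat v\beta^\top+\beta\hat v^\top$, and $\hat v$ is the normalized component of $v$ orthogonal to $\beta$. Note that $\|M\|=1$.

Let $T=\log(d^{-1/6}/\delta)=O(\log d)$. For $t\le T$, as long as the solution is in the region, we have $A=1+O(\epsilon\log d)$, and Gronwall's inequality gives $|z(t)|\le(1+o(1))\delta e^t$. Hence the solution remains in the region through time $T$. Duhamel's formula yields
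$$
z(T)=\delta(\beta\cosh T-\hat v\sinh T)+O(\epsilon\log^2d)\,\delta e^T=\tfrac12d^{-1/6}\big(\beta-e_2+O(d^{-1/50})\big).
$$
Since $|We_2|\ge|z\cdot e_2|$ and $\|W\|_F^2=1/A+|z|^2=1+o(1)$, we get $\operatorname{snr}(W)\ge(1/2-o(1))d^{1/30}$.

Let $F_1$ be the column of $F$ with $W^\top F_1=z$, and put $p=a-2d^{1/6}F_1$. Then
$$
W^\top p=\beta-2d^{1/6}z=e_2+O(d^{-1/50}),\qquad |p|\le(2+o(1))d^{1/6}.
$$
On a fresh rare input, $p^\top Wx$ is Gaussian with mean $1+o(1)$ and variance $(1+o(1))\sigma^2$. On a frequent input, given its class and $q$, it has the same variance and mean at most $o(1)$. This proves the error bound.

All these bounds hold with slack. Lemma C.2 verifies the hypotheses of Proposition 2.1, which transfers them to (1). $\square$

*Proof of Theorem 3.1 (SAM part).* Change time so that $g=f$ and $|f|=1$. The top eigenvalue of $\Sigma K$ is
$$
\Lambda=\max_{\phi\ne0}\frac{\phi^\top K\phi}{\phi^\top\Sigma^{-1}\phi},
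$$
and the maximum is attained at $f$. The field (2) is $-\frac12P\nabla(f^\top Kf)$ with $f$ held fixed, so $\Lambda$ is nonincreasing. Moreover,
$$
\lambda\big(A+(z\cdot v)^2\big)\le\Lambda\le\lambda(A+|z|^2)+s^2/A.\tag{9}
$$

Let $A_1=6s/\sqrt\lambda\asymp d^{-7/20}$. Decompose $z=\zeta\beta+Y$ with $Y\perp\beta$, and put
$$
f_1=\beta\cdot f,\qquad \pi=Y\cdot f,\qquad \Phi=|Y|^2+A^2\zeta^2 .
$$
We claim that $\dot A<0$ and $\dot\Phi\le0$ whenever $A_1\le A\le1$ and $\Phi\le2\delta^2$.

In this set, $\delta\le1/d$ gives $\delta^2=o(A^3)$, and so $|z|^2\le A$. Cauchy–Schwarz applied to $\Lambda f_1=\beta^\top\Sigma Kf$ gives
$$
f_1^2\le\frac{s^2f^\top Kf}{\Lambda}\le\frac{A^2}{36}\Big(2+\frac{f_1^2}{A^2}\Big).
$$
Hence $|f_1|\le A/3$.

Put $c_0=A^2(1+f_1^2)/(1+A^2)\ge A^2/2$ and $\varrho=\big(1+z^\top(K-zz^\top)^{-1}z\big)^{-1}\in[1/2,1]$. The Sherman–Morrison formula gives
$$
z\cdot\gamma=\frac{\varrho(c_0\zeta+f_1\pi)}{A},\qquad \beta\cdot\gamma=\frac{c_0}{A}-\frac{\varrho\,\zeta(c_0\zeta+f_1\pi)}{1+A^2}.
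$$
Therefore
$$
\tfrac12\dot A\le\frac{c_0}{A}-A+\frac{f_1^2\pi^2}{4c_0}\le-\frac49A^3+\frac{\pi^2}{18}<0 .
$$
Using this sign,
$$
\tfrac12\dot\Phi\le-(\pi+A^2f_1\zeta)(\pi+f_1\zeta)-\varrho\,\zeta(c_0\zeta+f_1\pi)\le-\pi^2+A|\pi\zeta|-\tfrac14A^2\zeta^2\le0 .
$$
This proves the claim.

Initially $A=1$ and $\Phi=\delta^2$. So until $A$ reaches $A_1$, we have $\sqrt A\,|z|\le\delta/\sqrt{A_1}=O(d^{-7/20})$. If $A$ reaches $A_1$, then (9) gives $\Lambda\le3\lambda A_1$ at that time, and hence at all later times. The lower bound in (9) then gives $\sqrt A\,|z\cdot v|\le3A_1/2$. Since $\|W\|_F\ge A^{-1/2}$, at every time
$$
\frac{|We_2|}{\|W\|_F}\le|e_2-v|+|\beta\cdot v|+\sqrt A\,|z\cdot v|=O(d^{-3/10}).\qquad\square
$$

## D Proof of Theorem 3.2

Write $z=\zeta\beta-he_2$, so that $|We_2|=|h|$. Set $\ell=\lambda/r$ and
$$
\mu=z\cdot x=N\zeta-h,\qquad E=A+h^2,\qquad D=\det K=(A+1/A)E+A\zeta^2,
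$$
$$
k=e_2^\top Kx=A-h\mu,\qquad \kappa=x^\top Kx=A(N^2+1)+N^2/A+\mu^2 .
$$
Change time so that $f=x$ and $g=\ell k\,e_2+\kappa x$. In the basis $(\beta,e_2)$, we have $g_1=N\kappa>0$, $g_2=\ell k+\kappa$ and $K\gamma=(2Ng_1+g_2,\,Ng_2)$. Inverting $K$ turns (3) into
$$
\dot h=\mu g_2,\qquad \dot\zeta=-\mu g_1-\omega,\qquad \tfrac12D\dot A=Q_1g_1+Q_2g_2,\tag{10}
$$
where
$$
D\omega=\zeta(2Ng_1+g_2)-(1+A^{-2})Nhg_2,
$$
$$
Q_1=N\big((1-A^2)E-A^2\zeta^2\big),\qquad Q_2=N\zeta h-A^2E-A^2\zeta^2 .
$$
Let $A_-=\sqrt{5N^2/\ell}\le1/10$ and $A_+=N/\sqrt{N^2+1}$. The proof rests on the open region
$$
\Omega=\{h>0,\ \ \mu>0,\ \ g_2>0,\ \ A\zeta<h,\ \ h\mu<2A,\ \ A_-<A<A_+\}.
$$

**Lemma D.1.** *Consider a point with $h>0$ that satisfies the remaining inequalities weakly. Then $h\mu<2A$, and the vector field points strictly inward across every constraint that holds with equality. In particular, $\Omega$ is forward invariant.*

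*Proof.* At such a point, $\zeta=(h+\mu)/N>0$ and $\mu^2\le N\zeta\mu\le Nh\mu/A\le2N$. Hence
$$
\kappa<5N^2/A\le\ell A.\tag{11}
$$
Since $g_2\ge0$, we obtain $h\mu=A-k\le A+\kappa/\ell<2A$. We now check the other five faces.

**The face $\mu=0$.** Here $k=A>0$, so $g_1<Ng_2$. Also $\zeta=h/N$, and
$$
D\dot\mu=h\big[(1+A^{-2})N^2g_2-2Ng_1-g_2\big]>hg_2(N^2A^{-2}-N^2-1)\ge0 .
$$

**The face $A\zeta=h$.** Substitution in (10) gives
$$
D\frac{d}{dt}(h-A\zeta)=A\zeta\Big[A(N\zeta h+E)\,g_2+\big((N-A)D+2NAE\big)g_1\Big]>0 .
$$

**The face $g_2=0$.** Here $\kappa=-\ell k$, and $\gamma=2Ng_1(E,\zeta h)/D$ has positive entries. Differentiating $\kappa=A|x|^2+|Wx|^2$ with (2) gives
$$
\dot\kappa=-2(g\cdot x)\kappa+2|x|^2\gamma_1+2N\,\gamma\cdot x\ge2Ng_1\ell k .
$$
By (10), $\dot h=0$ and
$$
\dot k=Ng_1\big[-2A+h\mu+(4E+2N\zeta h)/D\big].
$$
Therefore $\dot g_2\ge\ell Ng_1\big[(4E+2N\zeta h)/D-h\mu\big]$. This is positive, because
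$$
h\mu D\le2AD=2(1+A^2)E+2A^2\zeta^2<4E+2N\zeta h .
$$

**The face $A=A_+$.** Here $A^2=N^2(1-A^2)$, which gives
$$
NQ_1+Q_2=-N\zeta\mu,\qquad Q_1=N(1-A^2)(A-2h\mu-\mu^2),
$$
$$
Q_2=h\mu-A^3-(1-A^2)(2h\mu+\mu^2)\le-A^2k .
$$
If $k\ge0$, then $\frac12D\dot A=\ell kQ_2-\kappa N\zeta\mu<0$, because $k$ and $\mu$ cannot both vanish. If $k<0$, then $Q_1<0$ and $\frac12D\dot A=-g_2N\zeta\mu+N\ell|k|Q_1<0$.

**The face $A=A_-$.** We have $A^2\zeta^2\le2A^2h^2+4A^2\le4AE$, so $Q_1\ge NE/2$. Since $N\zeta h\ge h^2\ge A^2\zeta^2$, we also have $Q_2\ge-A^2E$. Finally, $k\le A$ and $\kappa\ge N^2/A$ give $g_2/g_1\le6/N$. Thus $\dot A>0$. This estimate also holds at $z=0$.

The variable $h$ increases in $\Omega$, so a solution cannot leave through $h=0$ either. $\square$

*Proof of Theorem 3.2.* On $z=0$, the derivative $\dot A$ is a positive multiple of $N(1-A^2)-A^2g_2/g_1$. The ratio $g_2/g_1=(1+\ell A/\kappa)/N$ increases with $A$ and exceeds $1/N$. So there is exactly one zero $A_0$. It is linearly stable within $z=0$, and it satisfies $A_0<A_+$. The last case of Lemma D.1 gives $A_0>A_-$.

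The linearization in Appendix B uses only $g=\Sigma Kf$, so it applies with $f=x$. Since $Ng_2>g_1$, equation (7) gives $\chi>0$. The system is symmetric under $z\mapsto-z$, so its linearization is block diagonal. Thus $(A_0,0)$ is a hyperbolic saddle with a one-dimensional unstable manifold.

On the eigenvector (6), we have $h=g_2>0$ and $\mu=\chi>0$. The inequality $A_0\zeta<h$ says that $|g|<A_0g_1+g_2$, or equivalently $(1-A_0^2)g_1<2A_0g_2$. It follows from the stationarity equation $(1-A_0^2)g_1=A_0^2g_2/N$. So one unstable branch lies in $\Omega$, and the other is its mirror image.

The local stable manifold has measure zero. By the Hartman–Grobman theorem, every sufficiently nearby point outside it enters $\Omega$ or its mirror image. By symmetry, it suffices to treat $\Omega$.

In $\Omega$, the quantities $A$, $1/A$, $\mu$ and $g_2$ are bounded. Hence $h$ grows at most linearly, and the solution is global. The time change is bounded above and below, since $\kappa$ is.

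Suppose the increasing function $h$ had a finite limit. The orbit would then have a nonempty compact invariant limit set in $\overline\Omega$, on which $h$ is a positive constant. By Lemma D.1, an orbit starting in that set immediately enters $\Omega$, where $\dot h>0$. This is a contradiction, so $h\to\infty$.

It follows that $\mu<2A/h\to0$, and so $z/h\to\beta/N-e_2$. Since $W^\top W=\beta\beta^\top/A+zz^\top$, this proves the claimed limit. The Hessian of the rare example's loss has norm $\kappa$, which is bounded by (11). That of a frequent example has norm $(x_i\cdot e_2)^2(A+h^2)\to\infty$.

Finally, $\Sigma_w/(wr)\to xx^\top$ as $w\to\infty$, and $xx^\top K\Sigma K$ has a simple top eigenvalue. On compact sets, the finite-weight flows are therefore regular for large $w$ and converge to the large-weight flow over every finite time interval. Near $(A_0,0)$, the matrices $\Sigma K$ and $xx^\top K$ have positive entries, so the initial point is regular for every weight at least one. Proposition 2.1 now gives the claim for (1). $\square$
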